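\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\hw}{\widehat w}

\title{\bf Which moments do independence weights balance?\\ Continuous treatments with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance covariance optimal weights aim to make a continuous treatment independent of the covariates, so that the analyst need not choose moments to balance. We show that with many covariates the sample size makes this choice. Let the dimension $p$ grow, with $p^{L+\delta}\le n\le p^{L+1-\delta}$ for an integer $L\ge1$ and some $\delta>0$. Then the weights approach, in mean square, the minimum-variance nonnegative weights that balance, at every dose, all polynomials of degree at most $L$ in the covariates and their squared norm. We assume two moment inequalities that allow correlated, non-Gaussian and binary covariates. The treatment density is bounded above and below and Lipschitz in the dose, with arbitrary dependence on the covariates. The limit gives the asymptotic effective sample size and, under mild outcome conditions, the residual confounding bias. We also prove that the implicit choice of degree is optimal. For polynomial sample sizes, the weights remove confounding by polynomial outcomes of degree $m$ and bounded size once $n/p^m\to\infty$. If $n\le p^{m-\delta}$, every weighted sum of outcomes whose weights ignore the outcomes and have bounded absolute sum retains, in some such model, the entire bias of the unadjusted analysis.
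\end{abstract}

\section{Introduction}

An observational study of a continuous treatment must adjust for the covariates that affect both dose and outcome, and a credible adjustment set is often large. Weighting makes this adjustment before any outcome is examined. The classical weights invert the generalized propensity score (GPS), a conditional density that is hard to estimate. A common alternative is to compute weights that decorrelate selected moments of the covariates from the treatment \citep{fong,yiu}. Recent work develops inference for minimum-variance weights of this kind \citep{ai,sengupta}, in the tradition of \citet{zub}. These methods require a choice of basis functions.

\citet{hgc} proposed to target independence itself. Their distance covariance optimal weights (DCOWs) minimize a weighted version of the dependence measure of \citet{srb}, and involve no model or list of moments. The method has since been extended to covariate shift \citep{cheng} and combined with neural networks \citep{liu}. The theory of \citet{hgc} holds the number of covariates fixed, while their application has $p=97$ and $n=4933$. It is therefore natural to ask how much of the dependence the weights remove when $p$ is large, and whether other weights could remove more. Two of their empirical findings also call for an explanation. The weights are stable without a variance penalty, and their bias falls only slowly with $n$ after $50$ covariates are added to a simulation.

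The closest results concern other problems. High-dimensional tests based on distances are sensitive mainly to low-order moments \citep{zhu,yan}. High-dimensional kernel matrices contain an approximate multiple of the identity \citep{elk}, which regularizes kernel regression \citep{lr,lrz}. On the sphere and the hypercube, kernel ridge regression with $p^L\ll n\ll p^{L+1}$ fits exactly the polynomials of degree $L$ \citep{gmmm,mmm}. For more general covariates, \citet{dwy} prove a polynomial barrier with a larger degree. This ``staircase'' suggested our results. Balancing weights of unrestricted sign are closely tied to ridge regression \citep{bruns}. The DCOWs, however, are nonnegative and have no closed form, and they must balance a continuum of doses. We know of no earlier description of their limit in this regime.

We have three main results, under the conditions of Section~\ref{sec:setup}. First, the DCOW criterion is asymptotically a measure of polynomial imbalance plus a variance penalty of order $\sqrt p$, with an explicit constant. This accounts for the stability of the unpenalized weights. The proof obtains the sharp polynomial degree without symmetry or independence of the covariates. It also shows that their squared norm acts as one additional covariate.

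Second, we identify the limit of the weights when $\log n/\log p$ is bounded, exceeds one, and stays away from the integers. They are asymptotically minimum-variance moment weights of degree $\lfloor\log n/\log p\rfloor$. The bias that remains is at most the product of two polynomial approximation errors, one for the true weights and one for the outcome regression.

Finally, we show that confounding of the next degree defeats every weighting rule that ignores the outcomes and has bounded absolute sum. Among such rules the DCOWs attain the optimal sample size exponent for all polynomial degrees at once, with no tuning of the weights.

Section~\ref{sec:setup} gives the setting, Section~\ref{sec:main} the results, and Section~\ref{sec:ex} some examples. Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Confounding, Weighting, and Dimension}\label{sec:setup}

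\subsection{Setup, notation, and assumptions}

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, dose $A\in[0,1]$ and outcome $Y$. The covariates are centered and scaled so that $\E X=0$ and $\E|X|^2=p$. Write $f(a\mid x)$ for the GPS, $f_A$ for the density of $A$, and $w^*(x,a)=f_A(a)/f(a\mid x)$ for the true stabilized weights. Let $\mu(x,a)=\E[Y\mid X=x,A=a]$. Under consistency, ignorability and positivity, the average dose-response function (ADRF) is $\mu(a)=\E\mu(X,a)$.

All limits are taken as $p\to\infty$, and both $n$ and the law of $(X,A,Y)$ depend on $p$. Positive constants $c,C$ do not depend on $p$ and may change between appearances. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm under the law of the covariates. Sample averages are denoted by $\Pn$, and expectations given $A=a$ by $\E_a$.

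We measure the size of a polynomial $q$ by its mean derivatives:
\[
[q]^2=\sum_{j\ge0}|\E\nabla^jq(X)|^2 .
\]
For standard normal covariates, $\E q^2$ equals the same sum with weights $1/j!$. Put
\[
R=R(x)=(|x|^2-p)/\sqrt p .
\]
Let $\cP_m$ be the space of polynomials of total degree at most $m$ in the $p+1$ variables $(x,R)$, and let
\[
\cB_m=\Big\{\sum_{j=0}^m q_j(x)R^j:\ \deg q_j\le m-j,\ \sum_j[q_j]\le1\Big\}\subset\cP_m .
\]
Fix an integer $L\ge1$ and a number $\delta>0$. Each result states which of the following it needs.
\begin{enumerate}
\item[(A1)] For each $k$ there is $C_k$ such that $\|q\|_2\le C_k[q]$ for all polynomials $q$ of degree at most $k$.
\item[(A2)] Every $g\in\cP_L$ agrees almost surely with an element of $C\|g\|_2\,\cB_L$.
\item[(A3)] For a fixed $\nu>0$, $\nu\le f(a\mid x)\le1/\nu$ and $|f(a\mid x)-f(a'\mid x)|\le|a-a'|/\nu$.
\item[(A4)] $\|\mu(\cdot,a)\|_2\le C$, $\|\mu(\cdot,a)-\mu(\cdot,a')\|_2\le C|a-a'|$, and $\operatorname{Var}(Y\mid X,A)\le C$.
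\end{enumerate}
Condition (A1) is a concentration inequality of the type studied by \citet{aw}. It forces the covariance matrix to have bounded operator norm. Condition (A2) excludes near-collinearity of polynomials. Neither (A3) nor (A4) asks for smoothness or sparsity in $x$.

\begin{prop}\label{prop:ex}
Conditions (A1) and (A2) hold for every $L$ in each of the following cases.
\begin{enumerate}
\item[(a)] $X=(X',X'')$ with $X''=BU$, where all coordinates of $(X',U)$ are independent and centered. Those of $X'$ have unit variance and take two values, each with probability at least $c$. Those of $U$ have uniformly bounded densities and uniformly bounded moments of each order. Further, $\|B\|+\|B^{-1}\|\le C$, and the dimension of $X''$ is either $0$ or at least $cp$.
\item[(b)] $X=X_0+\sigma N$, where $\sigma>0$ is fixed, $N$ is an independent standard normal vector, and $X_0$ satisfies a Poincar\'e inequality with bounded constant.
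\end{enumerate}
\end{prop}

\subsection{Independence weights and moment weights}

Let $(C_{k\ell})$ and $(D_{k\ell})$ be the doubly centered versions of the matrices $(|X_k-X_\ell|)$ and $(|A_k-A_\ell|)$. For $w$ in $\mathcal W=\{w\in[0,\infty)^n:\sum_iw_i=n\}$, the criterion of \citet{hgc} is
\[
\cD(w)=\frac1{n^2}\sum_{k,\ell}w_kw_\ell C_{k\ell}D_{k\ell}+\cE_X(w)+\cE_A(w).
\]
Here $\cE_X(w)=-n^{-2}\sum_{k,\ell}(w_k-1)(w_\ell-1)|X_k-X_\ell|$ is the energy distance between the weighted and unweighted covariates, and $\cE_A$ is the same quantity for the doses. We study
\[
\hw\in\operatorname*{argmin}_{w\in\mathcal W}\Big\{\cD(w)+\frac{\lambda}{n^2}\sum_iw_i^2\Big\},\qquad 0\le\lambda\le C\sqrt p .
\]
The choice $\lambda=0$ gives the DCOWs, and $\lambda>0$ their penalized version. The ADRF is estimated by
\[
\widehat\mu(a)=\frac{\sum_i\hw_iK_h(A_i-a)Y_i}{\sum_i\hw_iK_h(A_i-a)},
\]
where $K$ is a Lipschitz probability density supported in $[-1,1]$, $K_h=K(\cdot/h)/h$, and $0/0=0$.

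We compare $\hw$ with the population \emph{moment weights of degree $L$}, defined at each dose by
\begin{equation}\label{eq:wL}
w_L(\cdot,a)=\operatorname{argmin}\big\{\E_aw(X)^2:\ w\ge0,\ \E_a[w(X)g(X)]=\E g(X)\text{ for all }g\in\cP_L\big\}.
\end{equation}
The true weights are feasible in \eqref{eq:wL}. Under (A1)--(A3), the solution is the positive part of an element of $\cP_L$; see Lemma~\ref{lem:dual}.

\section{What Independence Weights Balance}\label{sec:main}

\subsection{A penalty contained in the criterion}

Let $\gamma_L=\binom{2L}{L}4^{-L}$ and $\kappa_i=1-D_{ii}$, so that $\kappa_i\ge1$.

\begin{thm}\label{thm:pen}
Assume (A1) and $p\le n\le p^{L+1-\delta}$. There is a nonrandom vector-valued function $\Theta$, with coordinates in $\cP_L$, such that uniformly over $w\in\mathcal W$,
\[
\cD(w)=\{1+o_P(1)\}\Big\{\cD_L(w)+\frac{\gamma_L\sqrt{2p}}{n^2}\sum_i(\kappa_iw_i^2-1)\Big\}.
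\]
Here $\cD_L$ is obtained from $\cD$ by replacing $|X_k-X_\ell|$ with $\sqrt{p/2}\,|\Theta(X_k)-\Theta(X_\ell)|^2$.
\end{thm}

The covariates enter $\cD_L$ only through the imbalance of the coordinates of $\Theta$. The part of the criterion that would measure dependence of higher degree has become a penalty on the squared weights. Any fixed $\lambda$ is negligible beside it.

\subsection{Asymptotic properties}

The next result covers all polynomial sample sizes, including those of the same order as an integer power of $p$.

\begin{thm}\label{thm:bal}
Assume (A1), (A3), and $p^m\le n\le p^C$ for a fixed integer $m\ge1$. Then $\Pn\hw^2=O_P(1)$ and
\begin{equation}\label{eq:bal}
\sup_{g\in\cB_m}\sup_\psi\big|\Pn\{\hw\,g(X)\psi(A)\}-\Pn g\,\Pn\psi\big|=O_P\big(\sqrt{p^m/n}\big),
\end{equation}
where $\psi$ ranges over absolutely continuous functions with $\sup\psi^2+\int_0^1(\psi')^2\le1$. Suppose also that (A4) holds and $\mu(\cdot,a_0)\in C\cB_m$ at a fixed $a_0\in(0,1)$. If $h\to0$ and $nh^3/p^m\to\infty$, then $\widehat\mu(a_0)-\mu(a_0)=o_P(1)$.
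\end{thm}

A suitable bandwidth exists whenever $n/p^m\to\infty$. Between consecutive powers of $p$ we can identify the weights themselves.

\begin{thm}\label{thm:lim}
Assume (A1)--(A3) and $p^{L+\delta}\le n\le p^{L+1-\delta}$. Then
\[
\frac1n\sum_{i=1}^n\{\hw_i-w_L(X_i,A_i)\}^2=o_P(1).
\]
In particular, the effective sample size $n^2/\sum_i\hw_i^2$ equals $n\{1+o_P(1)\}/\E w_L^2$, and $\E w_L^2\le\E w^{*2}$.
\end{thm}

The limit does not change as $n$ moves through this range. It determines what the weighted analysis estimates, whether or not the outcome regression is a polynomial.

\begin{cor}\label{cor:adrf}
Assume the conditions of Theorem~\ref{thm:lim} and (A4), and let $\mu_L(a)=\E_a[w_L(X,a)\mu(X,a)]$. If $h\to0$ and $nh\to\infty$, then
\[
\int_0^1\min\{1,|\widehat\mu(a)-\mu_L(a)|\}\,da=o_P(1).
\]
With $e_a(u)^2=\min_{g\in\cP_L}\E_a\{u(X,a)-g(X)\}^2$, the residual bias satisfies
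\[
|\mu_L(a)-\mu(a)|\le e_a(w^*)\,e_a(\mu).
\]
\end{cor}

Thus the estimator has a form of double robustness although it uses no outcome model. Its bias vanishes if either $w^*$ or $\mu$ is close to $\cP_L$.

\subsection{Optimality among weighting methods}

Call $\widetilde\mu=\sum_i\omega_iY_i$ a \emph{weighting estimator} if $\sum_i|\omega_i|\le C$ and $\omega$ is a function of $(X_i,A_i)_{i\le n}$ and independent randomization. The rule may use the covariate law. This class contains the normalized kernel estimator with any nonnegative weights computed without the outcomes, whether by GPS modeling, machine learning or balancing.

Fix $a_0\in(0,1)$. Let $\theta(a)=\frac12\cos\{2\pi(a-a_0)\}$ and $\tau=\E[N\tanh N]>0$, with $N$ standard normal. For a polynomial $g$ with $\E g(X)=0$, let $P_g$ be the model
\begin{equation}\label{eq:hard}
f(a\mid x)=1+\theta(a)\tanh g(x),\qquad Y(a)=\tau\theta(a)-g(X).
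\end{equation}
Its ADRF at $a_0$ is $\tau/2$.

\begin{thm}\label{thm:low}
Assume (A1) and $n\le p^{m-\delta}$ for a fixed integer $m\ge1$. There are sets $\mathcal G_p$ of mean-zero polynomials, with $\deg g\le m$ and $[g]\le C$, such that $\E_g[Y\mid A=a]\to0$ uniformly in $a$ and $g\in\mathcal G_p$, and every weighting estimator satisfies
\[
\limsup_{p\to\infty}\inf_{g\in\mathcal G_p}\E_g\widetilde\mu\le0,\qquad
\liminf_{p\to\infty}\sup_{g\in\mathcal G_p}P_g\{|\widetilde\mu-\mu(a_0)|\ge\tau/4\}>0 .
\]
\end{thm}

In these models confounding hides the treatment effect completely, and in the worst case weighting recovers none of it. The models satisfy (A3), (A4) and $\mu(\cdot,a_0)\in C\cB_m$. Theorems~\ref{thm:bal} and~\ref{thm:low} therefore give matching exponents for every sequence of covariate laws satisfying (A1). When $n\asymp p^\alpha$, the DCOWs remove confounding of degree $m$ if $\alpha>m$, and no weighting estimator does so uniformly if $\alpha<m$.

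\section{Examples}\label{sec:ex}

\subsection{An interaction among binary confounders}

Let $X$ be uniform on $\{-1,1\}^p$, so that $R=0$. Put $u(x)=x_1\cdots x_m$, $f(a\mid x)=1+\theta(a)u(x)$ and $Y=u(X)$. The treatment has no effect. If $L<m$, constant weights are feasible in \eqref{eq:wL}, so $w_L=1$ and $\widehat\mu$ approaches the spurious curve $\theta$. If $L\ge m$, then $w^*=(1-\theta u)/(1-\theta^2)$ belongs to $\cP_L$ at each dose, and $w_L=w^*$. For example, an interaction between two binary confounders is left entirely uncorrected when $p^{1+\delta}\le n\le p^{2-\delta}$.

\begin{remark}\label{rem:pos}
The proof that $\Pn(\hw-w_L)^2=o_P(1)$ uses the lower bound on the GPS only through $f_A\ge\nu$ and the inequality
\begin{equation}\label{eq:overlap}
\E g+c\|g\|_2\le C\,\E_a g_+\qquad(g\in\cP_L,\ a\in[0,1]).
\end{equation}
These can hold without positivity. In the example take $m>4L$, and replace $\theta$ by a Lipschitz function into $[-1,1]$ that integrates to zero and equals one on an interval. Half of the population can never receive the doses in that interval. Yet the first four moments of $g\in\cP_L$ are the same under $\E_a$ and $\E$, which gives \eqref{eq:overlap} as in Lemma~\ref{lem:dual}. Again $w_L=1$, and the effective sample size is $n\{1-o_P(1)\}$. Stable weights are therefore compatible with a gross failure of positivity.
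\end{remark}

\subsection{Irrelevant covariates}

\begin{cor}\label{cor:noise}
In Theorem~\ref{thm:lim}, let $S$ be a fixed finite set of coordinates, and suppose that the other coordinates are jointly independent of $(X_S,A)$. Then $w_L$ may be replaced by the solution $w_L^S$ of \eqref{eq:wL} that balances only the polynomials of degree at most $L$ in $x_S$.
\end{cor}

Adding pure noise to a low-dimensional problem thus turns independence weights into ordinary moment weights. For $L=1$, they are the minimum-variance nonnegative weights that match the means of the confounders at each dose.

\section{Discussion}\label{sec:disc}

Under our conditions, independence weights choose their own moments, and the degree they choose is the largest that a weighting estimator can handle uniformly. Below the next power of $p$, more data do not change the first-order bias. The optimality is a worst-case statement. A method that exploits sparsity can do much better in the examples of Section~\ref{sec:ex}. In the application of \citet{hgc}, $\log n/\log p\approx1.86$. This suggests checking interactions separately, though an asymptotic result cannot settle the matter for one dataset.

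Several questions remain open. We have not found the limit of the weights when $n\asymp p^L$, where Theorem~\ref{thm:bal} applies but Theorem~\ref{thm:lim} does not. Condition (A1) excludes strong common factors. Theorem~\ref{thm:low} does not cover estimators that are nonlinear in the outcomes or whose weights have a diverging absolute sum.

\appendix

\section{Regularity Conditions}

Throughout the appendices, polynomials have bounded degree. Constants may depend on that degree and on the moment order $r$. Taylor's formula gives
\begin{equation}\label{eq:tri}
\E\nabla^kq=\nabla^kq(0)+\sum_{j\ge1}\frac1{j!}\nabla^{k+j}q(0)\cdot\E X^{\otimes j},
\end{equation}
where the dot contracts $j$ indices. This system is triangular, so the mean derivatives determine $q$ and may be any symmetric tensors. Let $q^{(k)}$ have the same $k$th mean derivative as $q$ and all other mean derivatives zero. Then $q=\sum_kq^{(k)}$, $\deg q^{(k)}\le k$ and $[q^{(k)}]=|\E\nabla^kq|$. This is the classical Appell expansion. Applying it to each coordinate of $T_m(x)=p^{-m/2}x^{\otimes m}$ defines $T_m=\sum_{k\le m}T_{m,k}$.

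\begin{lem}\label{lem:poly}
Under (A1), the following hold for every finite $r\ge2$.
\begin{enumerate}
\item[(i)] $[qq']\le C[q][q']$ and $\|q\|_r\le C[q]$. Also $[R]=2$.
\item[(ii)] $\|X_1^\top X_2\|_r\le C\sqrt p$ and $|\E X^{\otimes j}|\le Cp^{j/4}$. If $\deg q\le d$, then $p^{k/2}|\nabla^kq(0)|\le Cp^{d/2}[q]$.
\item[(iii)] $[\langle\xi,T_{m,k}\rangle]\le Cp^{-k/2}|\xi|$ for every tensor $\xi$, and $\|T_{m,k}\|_r\le Cp^{-(m-k)/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Applying (A1) to each partial derivative gives $\E|\nabla^iq|^2\le C[q]^2$. The Leibniz rule and the Cauchy--Schwarz inequality then bound each $|\E\nabla^j(qq')|$ by $C[q][q']$. Hence $\|q\|_{2j}^j=\|q^j\|_2\le C[q]^j$. The only nonzero mean derivative of $R$ is $2I/\sqrt p$.

(ii) By (i), $\|y^\top X\|_r\le C|y|$ and $\|X\|_r\le C\sqrt p$. Conditioning on $X_2$ gives the first bound. The second follows from $|\E X^{\otimes j}|^2=\E(X_1^\top X_2)^j$. The third follows from \eqref{eq:tri} by downward induction on $k$.

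(iii) The linear map $\xi\mapsto\E\nabla^k\langle\xi,T_m\rangle$ has norm at most
\[
Cp^{-m/2}|\E X^{\otimes(m-k)}|\le Cp^{-k/2}p^{-(m-k)/4}.
\]
This proves the first claim. Its rank is at most $p^k$, so its Hilbert--Schmidt norm is at most $Cp^{-(m-k)/4}$. Apply (i) to each coordinate of $T_{m,k}$, and use Minkowski's inequality in $L^{r/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Call a polynomial \emph{reduced} if it has degree at most one in each binary coordinate. In case (b), set $X''=X$, so that every polynomial is reduced. We first prove (A1) and
\begin{equation}\label{eq:rev}
[q]\le C\|q\|_2\quad\text{for reduced }q.
\end{equation}
Bounds of this kind for product measures appear in \citet{gm}.

In case (a), a well-conditioned linear change of variables alters $[q]$ by a bounded factor, so take $B=I$. For coordinate $j$, let $P_{j,0}=1$, and define $P_{j,k}$ by $P_{j,k}'=P_{j,k-1}$ and $\E P_{j,k}=0$. Then $q=\sum_\alpha(\E\partial^\alpha q)\prod_jP_{j,\alpha_j}$. Products whose multi-indices have different supports are orthogonal. For a given support, their Gram matrix is a principal submatrix of a tensor product of boundedly many univariate Gram matrices. These have bounded norms by the moment assumption. For a continuous coordinate their eigenvalues are also bounded below, since on a bounded interval a polynomial with unit coefficient norm is small only on a set of small length. For a binary coordinate, a reduced polynomial involves only $P_{j,1}$, which has variance one. Since $[q]^2\asymp\sum_\alpha(\E\partial^\alpha q)^2$, both claims follow.

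In case (b), $X$ also has a bounded Poincar\'e constant. Iterating $\E q^2\le(\E q)^2+C\E|\nabla q|^2$ gives (A1). The Hermite expansion gives
$\E[q^2\mid X_0]=\sum_j\sigma^{2j}|\E[\nabla^jq\mid X_0]|^2/j!$, and Jensen's inequality gives \eqref{eq:rev}.

It remains to prove (A2). Let $R_0=(|x''|^2-\E|X''|^2)/\sqrt p$. Almost surely, $R-R_0$ equals a linear function $l(x')$ with $[l]\le C$. By Lemma~\ref{lem:poly}(i) we may work with $R_0$ in place of $R$. If $X''$ is absent, \eqref{eq:rev} finishes the proof.

Otherwise write $g=\sum_{j\le J}q_jR_0^j$ with $J\le L$ and with $q_j$ reduced of degree at most $L-j$. This polynomial is reduced, so $[g]\le C\|g\|_2$. Suppose that $J\ge1$. The homogeneous part of $g$ of degree $L+J$ is the degree $L-J$ part of $q_J$ times $(|x''|^2/\sqrt p)^J$. Bombieri's inequality \citep{bbem} states that symmetric tensors of orders $i$ and $j$ satisfy $|\operatorname{Sym}(S\otimes S')|\ge\binom{i+j}{i}^{-1/2}|S||S'|$. The coefficient matrix of $|x''|^2/\sqrt p$ has Euclidean norm at least $c$. Hence $\bar q=q_J^{(L-J)}$ satisfies $[\bar q]\le C[g]$. It is reduced, because $\partial_i(q^{(k)})=(\partial_iq)^{(k-1)}$. As $(q_J-\bar q)R_0$ has degree at most $L-J+1$, the polynomial $g-\bar qR_0^J$ has the same form as $g$ with $J-1$ in place of $J$. Also $[g-\bar qR_0^J]\le C[g]$. Induction on $J$ proves (A2).
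\end{proof}

\section{Technical Proofs}

We often use the following fact. If polynomially many random variables have uniformly bounded $L^r$ norms for every $r$, then their maximum has $L^r$ norm $O(p^\epsilon)$ for all $r$ and $\epsilon>0$.

\subsection{The matrix of covariate distances}

The first lemma uses a standard decoupling argument; compare \citet{ver}.

\begin{lem}\label{lem:gram}
Assume (A1) and $n\le p^{m-\delta}$. Let $\Psi$ be a vector-valued polynomial with $\|\Psi\|_r\le C_r$ for every $r$ and $[\langle\xi,\Psi\rangle]\le Cp^{-m/2}|\xi|$ for every $\xi$. Then $G=(\langle\Psi(X_i),\Psi(X_j)\rangle)_{i,j}$ satisfies $\E\|G-\operatorname{diag}G\|\le Cp^{-\delta/4}$.
\end{lem}

\begin{proof}
Conditioning on $X_j$ and using Lemma~\ref{lem:poly}(i) gives $\|G_{ij}\|_r\le Cp^{-m/2}$ for $i\ne j$. Thus $\E\max_{i\ne j}G_{ij}^2\le Cp^{-m+\delta/4}$, and likewise $\E\max_iG_{ii}\le Cp^{\delta/4}$. Let $\Delta=\E\|G-\operatorname{diag}G\|$. Averaging over all subsets $I$ of the sample gives $\Delta\le4\max_I\E\|G_{I,I^c}\|$.

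Independent positive semidefinite matrices $M_i$ of dimension at most $n$ satisfy
\[
\E\Big\|\sum_iM_i\Big\|\le2\Big\|\sum_i\E M_i\Big\|+C\log(2n)\,\E\max_i\|M_i\|
\]
\citep{tropp}. Given the points in $I^c$, the rows of $G_{I,I^c}$ are independent, and their second moment matrix is at most $Cp^{-m}G_{I^c,I^c}$. Applying the inequality to their outer products yields
\[
\Delta^2\le Cp^{-\delta}(\Delta+p^{\delta/4})+Cp^{-3\delta/4}\log p ,
\]
which implies the claim.
\end{proof}

For $v\in\mathbb R^n$ with $\sum_iv_i=0$, define
\[
\cQ(v)=-\frac1{n\sqrt{2p}}\sum_{i,j}v_iv_j|X_i-X_j| .
\]

\begin{lem}\label{lem:dist}
Assume (A1) and $n\le p^{L+1-\delta}$. There is a nonrandom $\Theta$ with coordinates in $\cP_L$, $\E\Theta=0$ and $\|\Theta\|_4\le C$, such that uniformly in $v$,
\begin{equation}\label{eq:Q}
\cQ(v)=\{1+o_P(1)\}\{n|\Pn(v\Theta)|^2+\gamma_L\Pn v^2\}.
\end{equation}
With probability tending to one, for all $v$, $1\le m\le L$ and $g\in\cB_m$,
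\begin{equation}\label{eq:Qbal}
|\Pn(vg)|^2\le C(p^m/n)\,\cQ(v).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: an exact feature map.} Write $\sqrt{1-t}=1-\sum_{\ell\ge1}b_\ell t^\ell$ for $|t|\le1$. The $b_\ell$ are positive and sum to one. Dividing by $1-t$ shows that $\sum_{\ell>L}b_\ell=\gamma_L$. Put $s=R/(2\sqrt p)$ and $z=(x/\sqrt p,s)\in\mathbb R^{p+1}$. Then
\[
|z|=1+s\ge\tfrac12,\qquad |x-x'|^2/(2p)=|z||z'|-z^\top z' .
\]
(The map $x\mapsto z/|z|$ is an inverse stereographic projection.) Let $e$ be the last coordinate vector of $\mathbb R^{p+1}$. In the Hilbert space $\bigoplus_{\ell\ge1}(\mathbb R^{p+1})^{\otimes\ell}$, define $\Phi(x)$ and a unit vector $\eta$ by
\[
\Phi_\ell(x)=\sqrt{b_\ell}\,(1+s)^{1/2-\ell}z^{\otimes\ell},\qquad \eta_\ell=\sqrt{b_\ell}\,e^{\otimes\ell}.
\]
Summing the series gives
\[
\langle\Phi(x),\Phi(x')\rangle=\sqrt{(1+s)(1+s')}-\frac{|x-x'|}{\sqrt{2p}},\qquad\langle\Phi(x),\eta\rangle=\sqrt{1+s}-1 .
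\]
Let $\Pi$ be the orthogonal projection onto $\eta^\perp$. Since $\sum_iv_i=0$,
\begin{equation}\label{eq:feat}
\cQ(v)=n|\Pi\,\Pn(v\Phi)|^2 .
\end{equation}

\emph{Step 2: truncation.} Call a vector-valued function \emph{negligible} if its sample Gram matrix has operator norm $o_P(1)$. Removing such a function from $\Phi$ changes $\cQ(v)^{1/2}$ by at most $o_P(1)(\Pn v^2)^{1/2}$, uniformly in $v$. By Lemma~\ref{lem:poly}, with probability tending to one,
\begin{equation}\label{eq:event}
\max_i|s_i|\le p^{-1/3},\qquad\max_{i\ne j}|X_i^\top X_j|/p\le p^{-1/3}.
\end{equation}
Set $M=6(L+1)$. On this event the Gram matrix of $\Phi_{>M}=(\Phi_\ell)_{\ell>M}$ has diagonal entries $\gamma_M(1+s_i)$ and other entries $O(p^{-M/3})=O(n^{-2})$. It is therefore $\gamma_MI+o(1)$ in operator norm. For $\ell\le M$, define $\widetilde\Phi_\ell$ by replacing $(1+s)^{1/2-\ell}$ with its Taylor polynomial of degree $M$. The error is $O(n^{-2})$ at each sample point, so it is negligible.

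\emph{Step 3: separation by degree.} Expand $z=(x/\sqrt p,0)+se$. Then $\widetilde\Phi_\ell$ is a sum of boundedly many terms $s^jVT_{m,k}(x)$, where $k\le m\le\ell$ and $V$ is a linear map of bounded norm. If $j=0$, then $m=\ell$. Over all $\ell\le M$, collect the terms with $j+k\le L$ in $\Theta_0$ and the others in $\Psi$. The coordinates of $\Theta_0$ lie in $\cP_L$. Lemma~\ref{lem:poly} and $[s]=p^{-1/2}$ give
\begin{equation}\label{eq:psi}
\|\Theta_0\|_r+\|\Psi\|_r\le C,\qquad[\langle\xi,\Psi\rangle]\le Cp^{-(L+1)/2}|\xi| .
\end{equation}
They also show that each term of $\widetilde\Phi_\ell$ with $(j,k)\ne(0,\ell)$ has $L^r$ norm $O(p^{-1/4})$. Thus $\Psi$ is within $O(p^{-1/4})$ of $(\widetilde\Phi_\ell)_{L<\ell\le M}$ in every $L^r$. It follows that $|\Psi(X_i)|^2=\gamma_L-\gamma_M+o_P(1)$ uniformly in $i$. The functions $\Psi$ and $\Phi_{>M}$ take values in orthogonal subspaces. By Lemma~\ref{lem:gram}, the Gram matrix of their sum is $\gamma_LI+o_P(1)$.

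\emph{Step 4: orthogonality.} Let $H_0$ be spanned by the values of $\Theta_0$ and the two vectors $\eta_{\le M}$ and $\eta_{>M}$, and let $\Pi_0$ project onto $H_0$. As $\dim H_0\le Cp^L$, \eqref{eq:psi} and Minkowski's inequality give $\|\Pi_0\Psi\|_r\le Cp^{-1/2}$. Lemma~\ref{lem:gram} applied to $\Pi_0\Psi$ then shows that it is negligible. So is $\Pi_0\Phi_{>M}$, which is $O(n^{-2})$ on \eqref{eq:event}. Since $\eta\in H_0$, up to a negligible function
\[
\Pi\Phi=\Pi\Theta_0+(I-\Pi_0)(\Psi+\Phi_{>M}).
\]
The first summand lies in $H_0$. The second lies in $H_0^\perp$ and has Gram matrix $\gamma_LI+o_P(1)$. Now \eqref{eq:feat} gives \eqref{eq:Q}, with $\Theta=\Pi(\Theta_0-\E\Theta_0)$.

\emph{Step 5: polynomials as features.} Let $g\in\cB_m$. By Lemma~\ref{lem:poly}(ii) and $R=2\sqrt p\,s$, we can write $g=S_0+\sum_{\ell=1}^m\langle S_\ell,z^{\otimes\ell}\rangle$ with $|S_\ell|\le Cp^{m/2}$. With $y=s/(1+s)$ we have $(1+s)(1-y)=1$, so
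\[
\langle S_\ell,z^{\otimes\ell}\rangle=(1+s)^{1/2-\ell}\langle S_\ell,z^{\otimes\ell}\rangle(1-y)^{1/2-\ell}.
\]
Expand the last factor to order $M$ in $y$. The term containing $y^j$ is a bounded multiple of $\langle S_\ell\otimes e^{\otimes j},\Phi_{\ell+j}\rangle$. We obtain $\xi$ with $|\xi|\le Cp^{m/2}$ and $g(X_i)=S_0+\langle\xi,\Phi(X_i)\rangle+O(1/n)$ on \eqref{eq:event}. Adding a multiple of $e^{\otimes2M}$ of size $O(p^{m/2})$ makes $\xi$ orthogonal to $\eta$ and preserves both properties. Hence
\[
|\Pn(vg)|\le C\{p^m\cQ(v)/n\}^{1/2}+Cn^{-1}(\Pn v^2)^{1/2}.
\]
By \eqref{eq:Q}, the last term can be absorbed in the first.
\end{proof}

\subsection{The criterion and its minimizer}

Extend $\cQ$ to vector-valued $v_i$ by summing over orthonormal coordinates. Then \eqref{eq:Q} holds with $v\Theta$ read as $\Theta\otimes v$. Let $\chi(a)=\sqrt2\,1_{[0,a]}\in L^2[0,1]$, so that $|\chi(a)-\chi(a')|^2=2|a-a'|$. Put
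\[
\zeta(a)=(1,\chi(a)-\E\chi),\qquad\widehat\zeta_i=(1,\chi(A_i)-\Pn\chi),\qquad v_i(w)=w_i\widehat\zeta_i-\Pn(w\widehat\zeta).
\]
Double centering gives $\langle\widehat\zeta_k,\widehat\zeta_\ell\rangle=1-D_{k\ell}$. For $w\in\mathcal W$ it follows that $\cE_A(w)=|\Pn\{(w-1)\chi\}|^2$ and
\begin{equation}\label{eq:id}
\cD(w)=\frac{\sqrt{2p}}n\cQ\{v(w)\}+\cE_A(w),\qquad\Pn|v(w)|^2=\Pn(\kappa w^2)-1-\cE_A(w).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
The same computation gives $\cD_L(w)=\sqrt{2p}\,|\Pn\{\Theta\otimes v(w)\}|^2+\cE_A(w)$. Insert \eqref{eq:Q} in \eqref{eq:id}. The remaining term, $-\gamma_L\sqrt{2p}\,\cE_A(w)/n$, is $o(1)\cE_A(w)$ because $n\ge p$.
\end{proof}

Let $\bar\lambda=\lambda/\sqrt{2p}$ and $\rho(a)=\gamma_L|\zeta(a)|^2+\bar\lambda$. Since $|\zeta(a)|^2=1+2\E|a-A|-\E|A_1-A_2|$, the function $\rho$ is Lipschitz and bounded above and below, uniformly in $p$. Let $\Xi=(1,\Theta)$ and
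\[
U(w)=\Pn\big[\Xi(X)\otimes\{w\zeta(A)-\E\zeta\}\big].
\]

\begin{lem}\label{lem:comp}
Assume (A1) and $p\le n\le p^{L+1-\delta}$. Suppose that some random $\widetilde w\in[0,\infty)^n$ has $\Pn\widetilde w^2=O_P(1)$ and $U(\widetilde w)=O_P(n^{-1/2})$. Then
\[
\Pn(\rho\hw^2)\le\Pn(\rho\widetilde w^2)+n|U(\widetilde w)|^2+o_P(1),
\]
and \eqref{eq:bal} holds for every $1\le m\le L$ with $p^m\le n$.
\end{lem}

\begin{proof}
The weights $\hw$ minimize
\[
\cJ(w)=\cQ\{v(w)\}+n\cE_A(w)/\sqrt{2p}+\bar\lambda\Pn w^2 ,
\]
a sum of nonnegative terms. Take $w=\widetilde w/\Pn\widetilde w$. Each of $\Pn\Theta$, $\Pn(\widetilde w\zeta)-\E\zeta$ and $\Pn(\widetilde w\Theta\otimes\zeta)$ is $O_P(n^{-1/2})$. So is $\widehat\zeta_i-\zeta(A_i)$, which does not depend on $i$. Hence $\cE_A(w)=O_P(1/n)$, and $\Pn\{\Theta\otimes v(w)\}$ is within $O_P(1/n)$ of the $\Theta$ component of $U(\widetilde w)$. By \eqref{eq:Q} and \eqref{eq:id},
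\[
\cJ(\hw)\le\cJ(w)\le\Pn(\rho\widetilde w^2)-\gamma_L+n|U(\widetilde w)|^2+o_P(1)=O_P(1).
\]
Thus $\cQ\{v(\hw)\}=O_P(1)$ and $\cE_A(\hw)=O_P(\sqrt p/n)$. Using \eqref{eq:Q} and \eqref{eq:id} again gives $\Pn\hw^2=O_P(1)$ and $\cJ(\hw)\ge\Pn(\rho\hw^2)-\gamma_L-o_P(1)$. This proves the first claim.

For $\psi$ as in \eqref{eq:bal}, we have $\psi(A_i)=\langle\xi,\widehat\zeta_i\rangle$ with $\xi=(\Pn\psi,\psi'/\sqrt2)$ and $|\xi|\le1$. Applying \eqref{eq:Qbal} to the scalars $\langle\xi,v_i(\hw)\rangle$ gives, uniformly in $g$ and $\psi$,
\[
|\Pn(\hw g\psi)-\Pn g\,\Pn(\hw\psi)|=O_P(\sqrt{p^m/n}).
\]
Also $|\Pn(\hw\psi)-\Pn\psi|^2\le\cE_A(\hw)$. Finally $\sup_{\cB_m}|\Pn g|=O_P(1)$, because $\cB_m$ is bounded in $L^2$ and lies in a space of dimension $O(p^m)=O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Choose $L\ge m$ with $n\le p^{L+1/2}$, and take $\widetilde w_i=w^*(X_i,A_i)$. These weights are bounded, and $U(\widetilde w)$ is an average of independent centered terms with bounded second moments. Lemma~\ref{lem:comp} gives the first two claims.

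Apply \eqref{eq:bal} with $\psi=ch^{3/2}K_h(\cdot-a_0)$, first to $g=1$ and then to $g=\mu(\cdot,a_0)/C$. Writing $K_h$ for $K_h(A-a_0)$, we obtain
\[
\Pn(\hw K_h)=f_A(a_0)+o_P(1),\qquad\Pn\{\hw K_h\mu(X,a_0)\}=f_A(a_0)\mu(a_0)+o_P(1).
\]
By the Cauchy--Schwarz inequality and (A4), $\Pn[\hw K_h\{\mu(X,A)-\mu(X,a_0)\}]=O_P(h^{1/2})$. Given the covariates and doses, $\Pn[\hw K_h\{Y-\mu(X,A)\}]$ is centered with variance $O_P\{1/(nh^2)\}$. Since $f_A(a_0)\ge\nu$, consistency follows.
\end{proof}

\subsection{The limit of the weights}

\begin{lem}\label{lem:dual}
Assume (A1)--(A3). Then \eqref{eq:overlap} holds. For each $a$ there is $g_a\in\cP_L$ with $\|g_a\|_4\le C$ such that $w_L(\cdot,a)=(g_a)_+$ and $\E g_a=\E_aw_L^2$. Moreover,
\begin{equation}\label{eq:hold}
|\E g_a-\E g_{a'}|+\E_a\{(g_{a'})_+-(g_a)_+\}^2\le C|a-a'| .
\end{equation}
\end{lem}

\begin{proof}
Identify elements of $\cP_L$ that agree almost surely. By (A2) and Lemma~\ref{lem:poly}, $\|g\|_4\le C\|g\|_2$ on $\cP_L$. H\"older's inequality then gives $c\|g\|_2\le\|g\|_1$. Hence $\E g+c\|g\|_2\le2\E g_+\le C\E_ag_+$, which is \eqref{eq:overlap}.

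Consider the convex function $\cL_a(g)=\E_ag_+^2-2\E g$ on $\cP_L$. If $\cL_a(g)\le0$, then $(\E_ag_+)^2\le2\E g\le C\E_ag_+$. So $\E g\ge0$ and $\E_ag_+\le C$, and \eqref{eq:overlap} gives $\|g\|_2\le C$. A minimizer $g_a$ therefore exists, and $\|g_a\|_4\le C$. The first-order condition says that $(g_a)_+$ is feasible in \eqref{eq:wL}. In particular, $\E g_a=\E_a(g_a)_+^2=-\min\cL_a$. Every feasible $w$ satisfies $\E_a[w(g_a)_+]\ge\E_a[wg_a]=\E_a(g_a)_+^2$, so $(g_a)_+$ is the unique solution.

For $g\in\cP_L$ we have $\E g=\E_a[w_Lg]\le\E_a[w_Lg_+]$, and so
\[
\E_a(g_+-w_L)^2\le\cL_a(g)-\min\cL_a .
\]
The ratio $f(a\mid x)/f_A(a)$ is Lipschitz in $a$. Thus $|\cL_a(g)-\cL_{a'}(g)|\le C|a-a'|$ when $\|g\|_2\le C$, and \eqref{eq:hold} follows.
\end{proof}

Here and below, a choice from a closed convex set is made measurable by taking its element of least norm.

\begin{proof}[Proof of Theorem~\ref{thm:lim}]
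The weights $w_L(X_i,A_i)$ have sampling imbalance of the same order as the penalty, so they cannot be used directly in Lemma~\ref{lem:comp}. We use a vanishing fraction of the units to cancel that imbalance.

\emph{Step 1: comparison weights.} Let $J=\lceil p^{\delta/10}\rceil$, $n_2=\lceil n/J\rceil$ and $n_1=n-n_2$. Split $[0,1]$ into $J$ equal intervals $I_j$, with probabilities $\pi_j\ge\nu/J$. For $i\le n_1$, set $\widetilde w_i=w_L(X_i,A_i)$. Define linear functionals on $(\cP_L,\|\cdot\|_2)$ by
\[
\Lambda_j(g)=\sum_{i\le n_1}g(X_i)\{\widetilde w_i1(A_i\in I_j)-\pi_j\}.
\]
The summands are centered, and their variance is at most $C\|g\|_2^2$ by the fourth moment bounds. Summing over an orthonormal basis gives $\E\|\Lambda_j\|^2\le Cnp^L$. Therefore
\[
\max_j\frac{\|\Lambda_j\|}{n_2\pi_j}=O_P\big(J^{5/2}\sqrt{p^L/n}\big)=o_P(1).
\]

For each $a$, the functionals $g\mapsto\E_a[ug]$ with $0\le u\le C$ form a compact convex set with support function $C\E_ag_+$. By \eqref{eq:overlap}, this set contains the ball of radius $c$ around $g\mapsto\E g$. So, with probability tending to one, there is a function $0\le u(x,a)\le C$, determined by the first $n_1$ units, with
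\begin{equation}\label{eq:cancel}
\E_a[u(X,a)g(X)]=\E g-\frac{\Lambda_j(g)}{n_2\pi_j}\qquad(g\in\cP_L,\ a\in I_j).
\end{equation}
We work on this event and set $\widetilde w_i=u(X_i,A_i)$ for $i>n_1$.

\emph{Step 2: their imbalance.} Let $\zeta_j=\E[\zeta(A)\mid A\in I_j]$, and let $\bar\zeta=\zeta_j$ on $I_j$. Then $|\zeta-\bar\zeta|^2\le2/J$ and $\E\zeta=\sum_j\pi_j\zeta_j$. With $\Xi_i=\Xi(X_i)$,
\[
nU(\widetilde w)=\sum_{i\le n_1}\widetilde w_i\Xi_i\otimes(\zeta-\bar\zeta)(A_i)+\sum_j\Lambda_j(\Xi)\otimes\zeta_j+\sum_{i>n_1}\Xi_i\otimes\{\widetilde w_i\zeta(A_i)-\E\zeta\}.
\]
The first sum has independent centered terms, because $\E_a[w_L\Xi]=\E\Xi$. Its second moment is at most $Cn/J$. Given the first $n_1$ units, \eqref{eq:cancel} shows that the mean of the third sum is minus the second sum. Its conditional variance is at most $Cn_2$. Hence $n|U(\widetilde w)|^2=O_P(1/J)$. Also $\Pn(\rho\widetilde w^2)=\E(\rho w_L^2)+o_P(1)$. Lemma~\ref{lem:comp} now gives \eqref{eq:bal} with $m=L$, and
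\begin{equation}\label{eq:up}
\Pn(\rho\hw^2)\le\E(\rho w_L^2)+o_P(1).
\end{equation}

\emph{Step 3: the cross term.} Fix an integer $k$. Let $\psi_0,\dots,\psi_k$ be the piecewise linear partition of unity with knots $j/k$. Put
\[
\bar g(x,a)=\sum_j\psi_j(a)g_{j/k}(x),\qquad\bar w(x,a)=\sum_j\psi_j(a)\{g_{j/k}(x)\}_+ .
\]
Then $\bar w\ge\bar g$, and \eqref{eq:hold} gives $\E(\bar w-w_L)^2\le C/k$. Since $\hw\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:up} yield
\[
\Pn(\rho\hw w_L)\ge\Pn(\rho\hw\bar g)-Ck^{-1/2}-o_P(1).
\]
Each $\rho\psi_j$ is Lipschitz, and by (A2) we may take $g_{j/k}\in C\cB_L$. By \eqref{eq:bal} and Lemma~\ref{lem:dual},
\[
\Pn(\rho\hw\bar g)=\sum_j\E(\rho\psi_j)\,\E g_{j/k}+o_P(1)=\E(\rho w_L^2)+O(1/k)+o_P(1).
\]
Combine these two displays with \eqref{eq:up} and $\Pn(\rho w_L^2)=\E(\rho w_L^2)+o_P(1)$ to obtain
\[
\Pn\{\rho(\hw-w_L)^2\}\le Ck^{-1/2}+o_P(1).
\]
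As $k$ is arbitrary and $\rho\ge\gamma_L$, the convergence follows. It implies $\Pn\hw^2=\E w_L^2+o_P(1)$. Finally, $\E w_L^2\le\E w^{*2}$ because $w^*$ is feasible in \eqref{eq:wL}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adrf}]
Replacing $\hw$ with $w_L$ changes the function $a\mapsto\Pn\{\hw YK_h(A-a)\}$ by at most $\Pn|(\hw-w_L)Y|=o_P(1)$ in $L^1[0,1]$. H\"older's inequality gives $\E|w_LY|^{4/3}\le C$. Truncating $w_LY$ at level $t$ shows that the expected $L^1$ distance of the new function from its mean is at most $Ct/\sqrt{nh}+Ct^{-1/3}$. This tends to zero for $t=(nh)^{1/4}$. The mean is a kernel smoothing of $f_A\mu_L$, which is bounded and uniformly H\"older continuous by \eqref{eq:hold}, (A3) and (A4). So the numerator of $\widehat\mu$, divided by $n$, is within $o_P(1)$ of $f_A\mu_L$ in $L^1$. Taking $Y=1$ treats the denominator, and $f_A\ge\nu$ gives the first claim.

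Fix $a$ and $g\in\cP_L$. On the feasible set of \eqref{eq:wL}, $\E_a(w-g)^2-\E_aw^2$ is constant. Hence $w_L$ is the projection of $g$ onto that convex set. The set contains $w^*$, so $\E_a(w_L-w^*)^2\le\E_a(g-w^*)^2$. For any $g'\in\cP_L$ we also have $\mu_L(a)-\mu(a)=\E_a[(w_L-w^*)(\mu-g')]$. Apply the Cauchy--Schwarz inequality and minimize over $g$ and $g'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Conditioning on $X_S$ preserves feasibility and reduces variance, so $w_L^S$ depends only on $(x_S,a)$. In the representation of $g_a$ given by (A2), replace $R$ with $R-(|x_S|^2-\E|X_S|^2)/\sqrt p$, which does not involve $x_S$. Call the result $g_a'$. Lemma~\ref{lem:poly} gives $\|g_a-g_a'\|_2\le Cp^{-1/2}$. By independence, $\E[g_a'\mid X_S]$ is a polynomial of degree at most $L$, and $\E_a[w_L^Sg_a']=\E g_a'$. Having fewer constraints, $w_L^S$ satisfies $\E_a(w_L^S)^2\le\E_aw_L^2\le C$. Therefore
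\[
\E_a[w_L^Sw_L]\ge\E_a[w_L^Sg_a]\ge\E g_a-Cp^{-1/2}=\E_aw_L^2-Cp^{-1/2},
\]
and $\E_a(w_L^S-w_L)^2\le Cp^{-1/2}$ uniformly in $a$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We draw the confounding function at random, in the spirit of \citet{rr}. Let $g=\langle\Gamma,T_{m,m}\rangle$, where $\Gamma$ has $p^m$ independent standard normal entries. For each $\Gamma$, this polynomial has mean zero and $[g]\le Cp^{-m/2}|\Gamma|$. Until the last paragraph, expectations refer to the mixture of the models \eqref{eq:hard} over $\Gamma$.

Given the covariates, the values $g_i=g(X_i)$ are jointly $N(0,G)$, where $G$ is the Gram matrix of $T_{m,m}$. By Lemma~\ref{lem:poly}, $|T_{m,m}|-1$ is $O(p^{-1/4})$ in every $L^r$. With Lemma~\ref{lem:gram}, this gives $\E\|G-I\|\le Cp^{-2\epsilon}$ for some $\epsilon>0$. So the event $\Omega=\{\|G-I\|\le p^{-\epsilon}\}$ has probability $1-O(p^{-\epsilon})$. Since $\E[\max_ig_i^2\mid X_1,\dots,X_n]\le C\log(2n)\max_iG_{ii}$, the Cauchy--Schwarz inequality gives $\E[\widetilde\mu^21_{\Omega^c}]\to0$.

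Given the covariates and $(g_j)_{j\ne i}$, the law of $g_i$ is $N(t_i,\sigma_i^2)$, say. On $\Omega$, $\sigma_i^2=1/(G^{-1})_{ii}$ is within $p^{-\epsilon}$ of one. Given the covariates alone, $t_i$ is centered normal with variance $G_{ii}-\sigma_i^2$, which is at most $2p^{-\epsilon}$ on $\Omega$. Hence
\begin{equation}\label{eq:cav}
\E[1_\Omega\max_it_i^2]\le Cp^{-\epsilon}\log(2n)\to0 .
\end{equation}
Let $\mathcal F_i$ be generated by all covariates and doses, the randomization, and $(g_j)_{j\ne i}$. Given $\mathcal F_i$, the density of $g_i$ is proportional to the $N(t_i,\sigma_i^2)$ density times $1+\theta(A_i)\tanh(\cdot)$. Thus
\[
\E[g_i\mid\mathcal F_i]=t_i+\frac{\sigma_i\theta(A_i)\,\E_N[N\tanh(t_i+\sigma_iN)]}{1+\theta(A_i)\,\E_N\tanh(t_i+\sigma_iN)} .
\]
The denominator is at least $1/2$, and $\tanh$ is bounded and Lipschitz. As $Y_i=\tau\theta(A_i)-g_i$, on $\Omega$ we obtain
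\[
|\E[Y_i\mid\mathcal F_i]|\le C(|t_i|+p^{-\epsilon}),\qquad\E[Y_i^2\mid\mathcal F_i]\le C(1+t_i^2).
\]
Both $\omega_i$ and $\Omega$ are $\mathcal F_i$-measurable. Moreover, $\sum_i|\omega_i|\le C$ and $\widetilde\mu^2\le C\sum_i|\omega_i|Y_i^2$. Conditioning the $i$th term on $\mathcal F_i$ and using \eqref{eq:cav} gives
\begin{equation}\label{eq:mix}
\E\widetilde\mu\to0,\qquad\E\widetilde\mu^2\le C .
\end{equation}

For two independent covariate vectors, the bound on $G$ shows that $(g_1,g_2)$ converges in law to a pair of independent standard normals, with bounded moments of all orders. Computing means and variances over $\Gamma$ shows that $\E[\tanh g(X)\mid\Gamma]\to0$ and $\E[g(X)\tanh g(X)\mid\Gamma]\to\tau$ in probability. Let $\mathcal G_p$ consist of the realizations $g$ with $[g]\le C$ for which both errors are at most $\epsilon_p$. For $C$ large and $\epsilon_p\to0$ slowly enough, this set has probability tending to one. Uniformly on it,
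\[
\E_g[Y\mid A=a]=\tau\theta(a)-\frac{\theta(a)\,\E_g[g\tanh g]}{1+\theta(a)\,\E_g\tanh g}\to0 .
\]

By the second moment bound, \eqref{eq:mix} remains true after conditioning on $g\in\mathcal G_p$. This gives the first assertion about $\widetilde\mu$. Under the conditioned mixture, $|\widetilde\mu-\tau/2|$ has mean at least $\tau/2-o(1)$ and a bounded second moment. The Paley--Zygmund inequality gives the second assertion.
\end{proof}

\end{document}
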